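\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem*{ThmA}{Theorem 1a}
\newtheorem*{ThmB}{Theorem 1b}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title[A local limit theorem at the discrepancy scale]{Counting integer points in a polytope via a local limit theorem at the discrepancy scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a real $m\times n$ matrix, $X$ a vector of independent log-concave integer random variables, and $K\subset\R^m$ a symmetric convex body. We prove that if the hereditary discrepancy of $A$ in the norm of $K$ is at most $\frac12$, then the probability that $AX-\E[AX]$ lies in $K$ is within a factor $C^m$ of its Gaussian value. The constant $C$ is absolute, and nothing is assumed about $n$ or the variances. When the hereditary discrepancy exceeds $2$, this probability is zero for some $X$.

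We deduce that the Gaussian formula of Barvinok and Hartigan counts the integer points of a polytope $\{x\geq0: Ax=b\}$ within a factor $C^m$, provided that $m$ of the columns generate the others and $b$ over $\Z$, and that their maximum-entropy means are large compared with the discrepancy of the others. This covers multiway contingency tables with any family of margins, as long as certain border entries of the maximum-entropy table exceed a constant depending only on the number of axes.
\end{abstract}

\maketitle

\section{Introduction}
Even deciding whether a polytope contains an integer point is NP-hard. An efficient estimate for the number of such points must therefore either restrict the polytope or tolerate some uncertainty in its constraints. We show that a classical parameter, the hereditary discrepancy, leads to estimates of both kinds.

Consider a polytope
$$P=\{x\in\R^n:\ x\geq0,\ Ax=b\},$$
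where $A$ is an $m\times n$ matrix of rank $m$. We assume throughout that $P$ is bounded and has a point with positive coordinates. Following Barvinok and Hartigan~\cite{BH}, let $z$ be the point of $P$ maximizing
$$g(z):=\sum_{j=1}^n (z_j+1)\ln(z_j+1)-z_j\ln z_j,$$
and let $X_1,\ldots,X_n$ be independent geometric random variables with means $z_1,\ldots,z_n$. The vector $X$ has entropy $H(X)=g(z)$, and
\begin{equation}\label{BH}
|P\cap\Z^n|=e^{H(X)}\,\Pr[AX=b].
\end{equation}
The first factor is found by convex optimization. Barvinok and Hartigan replace the second by a Gaussian density, and justify this when a local central limit theorem holds.

Shapiro~\cite{Sh} asked what can be said about the second factor when no such theorem is available, and answered with upper bounds of Littlewood--Offord type. One of them is $\prod_{i\in B}(1+z_i)^{-1}$, for any basis $B$ of columns. Another is $O(p^{-m/2})$, for integer matrices whose columns split into $p$ bases, with $m$ fixed and the $z_j$ bounded away from zero.

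Lower bounds meet an obvious obstruction. If some set of columns has no short signed sum, then a sum of those columns with fair $0$--$1$ coefficients is never close to its mean. Our main theorem says that, up to a factor $C^m$ in the probability and a constant factor in the scale, this is the only obstruction to Gaussian behavior near the mean.

\section{Summary of results}
\subsection{Definitions and notation}
The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $U\approx V$ if $C^{-m}V\leq U\leq C^mV$. The columns of $A$ are $a_1,\ldots,a_n$, and $A_J$ is the submatrix with columns indexed by $J$. The Euclidean norm is $|\cdot|$.

A \emph{body} is a compact convex set $K=-K\subset\R^m$ with nonempty interior. Its support function is $h_K(\theta):=\max_{y\in K}\ip{\theta}{y}$. We say that $K$ \emph{balances} $A$ if for every $J\subseteq\{1,\ldots,n\}$ there are signs such that
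$$\sum_{j\in J}\pm a_j\in K.$$
Equivalently, the hereditary discrepancy of $A$ in the norm with unit ball $K$ is at most $1$.

An integer random variable is \emph{log-concave} if its support is an interval of integers and its mass function satisfies $p(k)^2\geq p(k-1)p(k+1)$. Geometric, truncated geometric, Bernoulli, Poisson and constant variables are examples.

\subsection{Results}

\begin{Thm}
Let $A$ be any real $m\times n$ matrix and let $X_1,\ldots,X_n$ be independent log-concave integer random variables. Put $S:=A(X-\E X)$, and let $G$ be the centered Gaussian vector with the same covariance. If $K$ is a body such that $\frac12K$ balances $A$, then
$$C^{-m}\,\Pr[G\in K]\ \leq\ \Pr[S\in K]\ \leq\ \sup_{y\in\R^m}\Pr[S\in y+K]\ \leq\ C^m\,\Pr[G\in K].$$
\end{Thm}

The hypothesis on $K$ is optimal up to a factor of $4$, for every $A$ and $K$. Indeed, suppose that $2K$ fails to balance the columns indexed by $J$. Take $X_j$ uniform on $\{0,1\}$ for $j\in J$ and constant otherwise. Then $\Pr[S\in K]=0<\Pr[G\in K]$.

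The next theorem concerns the equations $Ax=b$ with no tolerance.

\begin{Thm}
Let $P,z,X$ be as in section 1. Partition the column indices as $B\cup N$, with $A_B$ invertible, and suppose that
\begin{enumerate}
\item $A_B^{-1}A_N$ and $A_B^{-1}b$ have integer entries;
\item the box $\prod_{i\in B}[-z_i/2,\,z_i/2]$ balances $A_B^{-1}A_N$.
\end{enumerate}
Then
\begin{equation}\label{formula}
|P\cap\Z^n|\ \approx\ e^{H(X)}\,|\det A_B|\,\det\Big(\sum_{j=1}^n(z_j+z_j^2)\,a_ja_j^T\Big)^{-1/2}.
\end{equation}
\end{Thm}

Condition (2) has easily checked sufficient forms. Write $A_B^{-1}A_N=(\tilde a_{ij})$. A matrix whose columns have $\ell_1$-norm at most $1$ is balanced by $[-2,2]^m$ (Beck and Fiala~\cite{BF}). One whose columns have Euclidean norm at most $1$ is balanced by $[-3\sqrt{2\pi},3\sqrt{2\pi}]^m$ (Guo, Fang and Lu~\cite{GFL}). Hence (2) follows from either of
\begin{equation}\label{check}
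\max_{j\in N}\sum_{i\in B}\frac{|\tilde a_{ij}|}{z_i}\leq\frac14,
\qquad\qquad
\max_{j\in N}\sum_{i\in B}\frac{\tilde a_{ij}^2}{z_i^2}\leq\frac1{72\pi}.
\end{equation}

Now consider $r_1\times\cdots\times r_\nu$ tables. For $F\subseteq\{1,\ldots,\nu\}$, the \emph{$F$-margin} of a table is obtained by summing over the axes outside $F$. Let $\Delta$ be a nonempty family of such sets $F$, closed under taking subsets. Call a cell $u$ a \emph{border cell} if $\{s:u_s\neq1\}\in\Delta$.

\begin{Cor}
Let $P$ be the polytope of nonnegative tables with prescribed integer $F$-margins for all $F\in\Delta$, and assume that it contains a positive table. If $z_u\geq4\cdot3^\nu$ for every border cell $u$, then \eqref{formula} holds, after redundant equations are deleted, with $B$ the set of border cells. For three-way tables with prescribed line sums, $z_u\geq28$ on the border suffices.
\end{Cor}

Finally, no special basis is needed if the equations are given a tolerance. For $T\subset\R^m$, put $\mathcal N(T):=|\{x\in\Z^n_{\geq0}:Ax\in T\}|$.

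\begin{Thm}
Let $P$ be as in section 1, and let $K$ be a body such that $\frac12K$ balances $A$. Let $z$ now maximize $g$ on $\{x\geq0:Ax\in b+2K\}$, and define $\theta\in\R^m$ by $\nabla g(z)=A^T\theta$. Let $G$ be centered Gaussian with covariance $\sum_j(z_j+z_j^2)a_ja_j^T$. Then
$$C^{-m}\,\mathcal N(b+K)\ \leq\ e^{g(z)-h_K(\theta)}\,\Pr[G\in K]\ \leq\ C^m\,\mathcal N(b+3K).$$
\end{Thm}

When $K$ is a box, $\Pr[G\in K]$ may be replaced by a determinant (Lemma 9).

\subsection{Plan of paper}
Section 3 compares these statements with earlier work and illustrates them. The two halves of Theorem 1 occupy sections 4 and 5, and the main idea is in the latter. Section 6 derives the remaining results.

\section{Discussion and examples}
For volumes, the analogue of \eqref{formula} holds for every $P$, by a theorem of Barvinok and Rudelson~\cite{BR}. Their lower bound rests on the fact that linear images of log-concave densities are log-concave. This fails for integer variables, and existing lower bounds use special structure instead. Br\"and\'en, Leake and Pak~\cite{BLP} treat two-way tables through Lorentzian polynomials. Leake and Mohammadi Yekta~\cite{LM} prove $\Pr[AX=b]\geq e^{-m}(1+\|b\|_1)^{-m}$ when $A$ is totally unimodular and $b$ is integral. For two-way tables there is now also a fully polynomial randomized approximation scheme~\cite{OA}.

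Theorem 2 does not contain these results, since it needs $m$ of the means to be large. On the other hand, it allows arbitrarily large minors, and its error is independent of $b$ and $n$. Some condition like (2) is to be expected. Three-way tables with given line sums always satisfy (1), yet deciding their existence is NP-complete~\cite{IJ}.

Fourier analysis yields sharper estimates under stronger hypotheses. Besides~\cite{BH}, we mention Kuperberg, Lovett and Peled~\cite{KLP} for highly symmetric matrices, and Hoberg and Rothvoss~\cite{HR} and Franks and Saks~\cite{FS} for random ones. The last three papers take $n$ polynomially larger than $m$ and deduce the existence of balanced solutions from a local limit theorem. Theorem 1 runs in the opposite direction.

The lower bound also belongs to the \emph{reverse Littlewood--Offord problem}. Beck~\cite{Beck} showed that a random signed sum of $n$ unit vectors in $\R^m$ has length at most $\sqrt m$ with probability at least $c(m)n^{-m/2}$; see also~\cite{HJNS}. Theorem 1 gives up a constant factor in the radius. In return, it determines the probability up to $C^m$ for each individual configuration, in every norm, and for biased or unbounded coefficients.

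We have not optimized $C$, and the estimates are not meant for small numerical instances.

\subsection{Examples}
An exponential error in Theorem 1 is unavoidable in both directions. Take $A=I$, geometric variables of mean $z\to\infty$, and $K=[-tz,tz]^m$. The ratio $\Pr[S\in K]/\Pr[G\in K]$ tends to the $m$th power of a number which exceeds $1$ for $t=1$, and which approaches $\sqrt{2\pi}/e<1$ as $t\to0$.

Next, count the nonnegative integer $r\times r\times r$ arrays in which every line sum equals the integer $rz$, where $z\geq28$. Here $m=r^3-(r-1)^3$, and all the means equal $z$. The determinant $\det(AA^T)/\det(A_B)^2$ equals the Gram determinant of the kernel basis $(e_i-e_1)\otimes(e_j-e_1)\otimes(e_k-e_1)$, which is $r^{3(r-1)^2}$. By Corollary 1, the number of arrays is
$$\Big(\frac{(z+1)^{z+1}}{z^z}\Big)^{r^3}(z+z^2)^{-m/2}\;r^{-3(r-1)^2/2}\;e^{O(r^2)},$$
uniformly in $z$. Shapiro's basis bound misses the power of $r$. For unequal line sums, Corollary 1 gives the same accuracy whenever $z_u\geq28$ on three mutually perpendicular planes, however small or irregular the other means may be.

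Shapiro observed numerically that, for two-way tables, the error of his basis bound depends mostly on the dimensions of the table. This can be proved when the means in some row and some column are all at least $12$, as in his $4\times4$ example. In that case \eqref{check} holds, and \eqref{formula} together with the Cauchy--Binet formula shows that his bound is too large by a factor of at most $C^m\binom nm^{1/2}$.

Lastly, suppose that $|a_j|\leq1$ for all $j$. Theorem 1, Lemma 9 and~\cite{GFL} count the solutions of the Koml\'os problem:
$$\big|\{\xi\in\{\pm1\}^n:\ \|A\xi\|_\infty\leq31\}\big|\ \approx\ 2^n\det(I+AA^T)^{-1/2}.$$

\section{Proof of the upper bound in Theorem 1}
Let $\gamma_M$ be the centered Gaussian measure with covariance $M$. For a body $K$, we use repeatedly that
\begin{equation}\label{gauss}
\gamma_M(y+K)\leq\gamma_M(K),\qquad
\gamma_{M'}(K)\leq\gamma_M(K),\qquad
\gamma_M(tK)\leq t^m\gamma_M(K)
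\end{equation}
whenever $M'\succeq M$ and $t\geq1$. The first inequality is Anderson's~\cite{An}, the second follows from it, and the third is a change of variables.

In sections 4 and 5 we assume that \emph{$K$ itself balances $A$}. By passing to the column space we assume that $A$ has rank $m$. We translate each $X_j$ so that $0$ is a mode, which does not change $S$. Let $p_j,\mu_j,\sigma_j^2$ be its mass function, mean and variance, and put
$$\beta_j:=\frac1{p_j(0)}-1,\qquad \Sigma:=\sum_j\sigma_j^2a_ja_j^T.$$
For a geometric variable, $\beta_j$ is the mean.

\subsection{Preliminary lemmas}
Lemma 1 is the local search construction of a volumetric spanner~\cite{BMV}. Lemma 2 is the rounding argument of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}, with one sign recorded. Lemma 3 uses a Gaussian form of their volume argument, as does~\cite[Lemma 7.1]{We}. For estimates like those in Lemma 4, see~\cite{BMM}.

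\begin{Lem}
Let $M\succeq0$ and suppose that $M+\sum_{j=1}^nv_jv_j^T$ is invertible. There is a set $J$ with $|J|\leq2m$ such that $M_J:=M+\sum_{j\in J}v_jv_j^T$ is invertible and $v_k^TM_J^{-1}v_k\leq1$ for all $k$.
\end{Lem}
\emph{Proof.} Choose $J$ of size $\min(n,2m)$ maximizing $\det M_J$. The inequality is clear for $k\in J$. For $k\notin J$, put $M':=M_J+v_kv_k^T$. Since $\sum_{j\in J}v_j^TM'^{-1}v_j\leq m$, some term is at most $\frac12$, and deleting that vector from $M'$ at most halves the determinant. By maximality,
$$\det M_J\geq\tfrac12\det M'=\tfrac12(1+v_k^TM_J^{-1}v_k)\det M_J.\qquad\square$$

\begin{Lem}
For all $v\in\R^n$ and $\theta\in\R^m$ there is an $x$ with $x_j\in\{\lfloor v_j\rfloor,\lceil v_j\rceil\}$ for each $j$, such that $A(x-v)\in K$ and $\ip{\theta}{A(x-v)}\leq0$.
\end{Lem}
\emph{Proof.} Suppose that $v\in2^{-k}\Z^n$ with $k\geq1$. Balance the columns $j$ for which $2^kv_j$ is odd. After reversing all signs if necessary, the signed sum has nonpositive inner product with $\theta$. Adding $2^{-k}$ times these signs to $v$ gives a point of $2^{1-k}\Z^n$ in the box $\prod_j[\lfloor v_j\rfloor,\lceil v_j\rceil]$. Repeat, and note that $\sum_{k\geq1}2^{-k}=1$. A general $v$ is a limit of dyadic points of its box, and the box has finitely many vertices. $\square$

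Apply Lemma 1 with $M=0$ and $v_j=a_j$, and call the resulting set $J_0$. Define
$$Q_0:=\sum_{j\in J_0}a_ja_j^T,\qquad Q:=Q_0+\Sigma,\qquad Z_0:=\sum_{j\in J_0}[0,a_j].$$

\begin{Lem}
The zonotope $Z_0$ is covered by $4^m$ translates of $K\cap(Z_0-Z_0)$. Moreover, $\gamma_{Q_0}(K)\geq36^{-m}$ and $\gamma_Q(K)\approx\gamma_\Sigma(K)$.
\end{Lem}
\emph{Proof.} Lemma 2 gives the covering. A standard normal variable lies in $[0,1]$ with probability above $\frac13$, so $9^{-m}\leq\gamma_{Q_0}(Z_0)\leq4^m\gamma_{Q_0}(K)$. Finally, $\gamma_Q(K)\leq\gamma_\Sigma(K)$ and $\gamma_\Sigma(K)\gamma_{Q_0}(K)\leq\gamma_Q(2K)\leq2^m\gamma_Q(K)$. $\square$

A log-concave mass function satisfies
\begin{equation}\label{lc}
p(i)\,p(k+t)\leq p(k)\,p(i+t)\qquad(i\leq k,\ t\geq0).
\end{equation}

\begin{Lem}
Let $Y$ be log-concave with $\Pr[Y=0]=1/(1+\beta)$.
\begin{enumerate}
\item $\E|Y|^r\leq r!\,\beta(1+\beta)^{r-1}$ for every integer $r\geq1$.
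\item If $0$ is a mode, then $\frac1{12}\big((1+\beta)^2-1\big)\leq\operatorname{Var}Y\leq2\beta(1+\beta)$.
\end{enumerate}
\end{Lem}
\emph{Proof.} For $k\geq1$, summing \eqref{lc} over $t$ with $i=0$ gives $\Pr[Y\geq k]\leq(1+\beta)\Pr[Y=k]$. The same holds for $-Y$. By induction, $\Pr[|Y|\geq k]\leq(\beta/(1+\beta))^k$. Thus $|Y|$ is stochastically dominated by a geometric variable of mean $\beta$, whose moments obey (1). The upper bound in (2) follows. For the lower bound, add to $Y$ an independent uniform variable on $[0,1]$. The sum has density at most $1/(1+\beta)$, hence variance at least $(1+\beta)^2/12$. $\square$

\subsection{A weighted upper bound}
The upper bound in Theorem 1 follows from Lemma 3 and the case $w=0$ of the next statement. The weights will be needed in section 5.

\begin{ThmA}
If $0\leq w_j\leq1/(1+\beta_j)$ for all $j$, then for every $y\in\R^m$,
$$\E\Big[\mathbf 1_{\{S\in y+K\}}\prod_j(1+w_j|X_j|)^2\Big]\ \leq\ C^m\exp\Big(4\sum_jw_j\beta_j\Big)\gamma_Q(K).$$
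\end{ThmA}

Let $Y_1,\ldots,Y_n$ be independent, with mass functions proportional to $(1+w_j|k|)^2p_j(k)$. Let $s_j^2$ be the variance of $Y_j$, and put $\bar Y_j:=Y_j-\E Y_j$. By Lemma 4, the $j$th normalizing constant lies between $1$ and $1+4w_j\beta_j\leq5$, and therefore
\begin{equation}\label{mom}
\sigma_j^2/5\leq s_j^2\leq C\beta_j(1+\beta_j),\qquad
\E|\bar Y_j|^3\leq C\beta_j(1+\beta_j)^2\leq Cs_j^2(1+s_j).
\end{equation}
We use a multiplicative version of Lindeberg's replacement method. Write $\varphi_v$ for the centered normal law of variance $v$, or its density.

\begin{Lem}
For each $j$ and each $v\geq1$, there is a positive measure $\zeta$ on $\R$, of mass at most $C$, such that
$$\operatorname{law}(\bar Y_j)*\varphi_v\ \leq\ \zeta*\varphi_{v+s_j^2}.$$
If also $v\geq s_j^2$, the mass can be taken to be at most $1+Cs_j^2(1+s_j)v^{-3/2}$.
\end{Lem}
\emph{Proof.} Drop the index $j$. Put $l:=\lfloor\beta\rfloor$ and $\zeta_0(k):=\max_{|i-k|\leq l}\Pr[Y=i]$. Then $\operatorname{law}(Y)\leq\zeta_0*U$, where $U$ is uniform on $\{-l,\ldots,l\}$. If $k'$ is the point of $[k-l,k+l]$ nearest to $0$, unimodality gives $\zeta_0(k)\leq(3+w|k'|)^2p(k')$. The map $k\mapsto k'$ takes the value $0$ exactly $2l+1$ times and every other value once. So $\zeta_0$ has mass at most $\E(3+w|X|)^2+18\,l\,p(0)\leq C$.

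For the first claim it remains to show that $U*\varphi_1\leq C\varphi_{1+s^2}$; we then translate and convolve with $\varphi_{v-1}$. If $l=0$, this holds because $s\leq C$. If $l\geq1$, then $cl\leq s\leq Cl$, and it follows from
$$(U*\varphi_1)(t)\leq\frac Cl\,e^{-(|t|-l)_+^2/2},\qquad
\frac{t^2}{1+s^2}\leq(|t|-l)_+^2+\frac{l^2}{s^2}.$$

For the second claim, let $V$ be any centered variable of variance $s^2$. Since $|\varphi_v'''|\leq Cv^{-3/2}\varphi_{2v}$, Taylor's formula gives
$$\Big|\E\varphi_v(t-V)-\varphi_v(t)-\frac{s^2}2\varphi_v''(t)\Big|\leq Cv^{-3/2}\,\E\int_0^1|V|^3\varphi_{2v}(t-uV)\,du.$$
The right side is the convolution of $\varphi_{2v}$ with a positive measure of mass $Cv^{-3/2}\E|V|^3$. Apply this to $V=\bar Y$ and to a normal $V$, and subtract. The claim follows from \eqref{mom} and $\varphi_{2v}=\varphi_{v-s^2}*\varphi_{v+s^2}$. $\square$

\emph{Proof of Theorem 1a.} We may discard zero columns. Suppose that $M\succeq Q_0$, and put $v:=1/(a_j^TM^{-1}a_j)\geq1$. Since $M-va_ja_j^T\succeq0$, the measure $\gamma_M$ has a convolution factor $\varphi_v$ along $a_j$. Lemma 5 therefore gives
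$$\operatorname{law}(\bar Y_ja_j)*\gamma_M\ \leq\ \zeta_j*\gamma_{M+s_j^2a_ja_j^T},$$
with the same bounds on the mass of $\zeta_j$. Starting from $M=Q_0$, we absorb the variables one at a time, updating $M$ at each step. The order matters.

First absorb the at most $2m$ variables which Lemma 1 selects for $M=Q_0$ and $v_j=s_ja_j$. The product of their masses is at most $C^m$. From then on, every remaining index satisfies
$$\ell_j:=s_j^2\,a_j^TM^{-1}a_j\leq1,\qquad \kappa_j:=(1+s_j^2)\,a_j^TM^{-1}a_j\leq2,$$
and absorbing it costs a factor of at most $1+C\ell_j\sqrt{\kappa_j}$. At each step choose an index with the largest current $\kappa_j$. Since $M$ increases, the chosen values do not increase. For $i\geq0$, let phase $i$ consist of the steps whose chosen value lies in $(2^{-i},2^{1-i}]$.

Fix a phase, and choose coordinates in which $M=I$ at its start. An index absorbed in this phase has $(1+s_j^2)|a_j|^2\leq2^{1-i}$, so $|a_j|^2\leq2a_j^TM^{-1}a_j$ at the moment it is absorbed. By Cauchy--Schwarz, $|M^{-1}a_j|^2\geq\frac12a_j^TM^{-1}a_j$. The step therefore lowers $\operatorname{tr}M^{-1}$ by
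$$\frac{s_j^2|M^{-1}a_j|^2}{1+\ell_j}\geq\frac{\ell_j}4.$$
Hence $\sum\ell_j\leq4m$ over the phase. All phases together cost at most $\exp(Cm\sum_i2^{-i/2})\leq C^m$.

We have shown that $\operatorname{law}(A\bar Y)*\gamma_{Q_0}\leq\zeta*\gamma_{Q'}$, where $\zeta$ has mass at most $C^m$ and $Q'\succeq Q/5$. Evaluating on a translate of $2K$ and using \eqref{gauss}, we get
$$\gamma_{Q_0}(K)\,\sup_y\Pr[AY\in y+K]\leq C^m\gamma_{Q'}(2K)\leq C^m\gamma_Q(K).$$
Apply Lemma 3 and multiply by the normalizing constants of the $Y_j$. $\blacksquare$

\section{Proof of the lower bound in Theorem 1}
We retain the assumptions and notation of section 4, and prove:

\begin{ThmB}
$\Pr[S\in2K]\geq c^m\gamma_Q(K)$.
\end{ThmB}

By Lemma 3 and \eqref{gauss}, this statement for $\frac12K$ is the lower bound in Theorem 1.

\subsection{Supporting results and proof of Theorem 1b}
We may assume that each $X_j$ has finite support. Indeed, conditioning on $|X_j|\leq R$ preserves log-concavity. As $R\to\infty$, the matrix $Q$ converges and $S$ converges in distribution, so the inequality passes to the limit because $2K$ is closed.

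After a linear change of coordinates we may also assume that $Q=I$. Then $|a_j|\leq1$, $\sigma_j|a_j|\leq1$ and $\sum_j\sigma_j^2|a_j|^2\leq m$. By Lemma 4,
\begin{equation}\label{norm}
(1+\beta_j)^2|a_j|^2\leq13,\qquad\sum_j\beta_j(1+\beta_j)|a_j|^2\leq12m.
\end{equation}

For $\lambda\in\R$, define
\begin{gather*}
\psi_j(\lambda):=\ln\E e^{\lambda(X_j-\mu_j)},\qquad p_{j,\lambda}(k):=p_j(k)\,e^{\lambda(k-\mu_j)-\psi_j(\lambda)},\\
\rho_{j,\lambda}(k):=\frac{d}{d\lambda}\sum_{i>k}p_{j,\lambda}(i)=\sum_{i\leq k<i'}(i'-i)\,p_{j,\lambda}(i)\,p_{j,\lambda}(i').
\end{gather*}
Thus $\rho_{j,\lambda}(k)$ is the rate at which tilting moves mass from $k$ to $k+1$. Put $\bar\rho_{j,\lambda}(k):=\rho_{j,\lambda}(k-1)+\rho_{j,\lambda}(k)$. With $\mathbb B$ the Euclidean unit ball, let
$$L:=\tfrac13\big(K\cap\sqrt{2m}\,\mathbb B\big),\qquad W:=\sum_j\sigma_j^2|a_j|\,[-a_j,a_j].$$
Let $\Omega$ be the set of $x$ in the support of $X$ with $A(x-\mu)\in2K$. For $x\in\Omega$, put
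$$\Gamma_x:=\{\theta\in\R^m:\ \ip{\theta}{A(x-\mu)}\leq m-h_L(\theta)\}.$$
Whenever $\theta$ is given, we write $\lambda_j:=\ip{a_j}{\theta}$.

\begin{Lem}
$$\vol(L)\ \leq\ \sum_{x\in\Omega}\int_{\Gamma_x}\ \sum_{|J|\leq m}\ \prod_{j\in J}|a_j|^2\bar\rho_{j,\lambda_j}(x_j)\prod_{j\notin J}p_{j,\lambda_j}(x_j)\ d\theta.$$
\end{Lem}

\begin{Lem}
There are absolute constants $\eps_0>0$ and $C_0\geq1$, with $C_0\eps_0\leq1$, such that the following holds for each $X_j$ (we omit the index). For $0\leq\eps\leq\eps_0$, $\lambda\in\R$, and $k$ in the support,
$$p_\lambda(k)+\frac{\eps\,\bar\rho_\lambda(k)}{(1+\beta)^2}\ \leq\ p(k)\Big(1+\frac{C_0\eps|k|}{1+\beta}\Big)\exp\Big(\lambda(k-\mu)+\frac{40\,\eps\beta}{1+\beta}-c\sqrt\eps\,\beta|\lambda|\Big).$$
\end{Lem}

\begin{Lem}
We have $\vol(L)\geq c^m\gamma_I(K)$. Also, for $0<t\leq1$,
$$\int_{\R^m}e^{-h_L(\theta)-th_W(\theta)}\,d\theta\leq(C/t)^m.$$
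\end{Lem}

\emph{Proof of Theorem 1b.} Set
$$\eta:=\eps_0/13,\qquad\eps_j:=\eta(1+\beta_j)^2|a_j|^2,\qquad w_j:=\frac{C_0\eps_j}{1+\beta_j}.$$
By \eqref{norm}, we have $\eps_j\leq\eps_0$, $w_j\leq1/(1+\beta_j)$ and $\sum_jw_j\beta_j\leq Cm$. By Lemma 4, $\sqrt{\eps_j}\,\beta_j\geq c\sigma_j^2|a_j|$.

Since $|J|\leq m$, the integrand in Lemma 6 is at most
$$\eta^{-m}\prod_j\Big(p_{j,\lambda_j}(x_j)+\eta|a_j|^2\bar\rho_{j,\lambda_j}(x_j)\Big).$$
Apply Lemma 7 to each factor, and note that $\sum_j\lambda_j(x_j-\mu_j)=\ip{\theta}{A(x-\mu)}$. For $\theta\in\Gamma_x$, the integrand is thus at most
$$C^m\,\Pr[X=x]\,\prod_j(1+w_j|x_j|)\ e^{-h_L(\theta)-ch_W(\theta)}.$$
Now use Lemmas 6 and 8, then Cauchy--Schwarz and Theorem 1a for the body $2K$:
$$c^m\gamma_I(K)\ \leq\ \E\Big[\mathbf 1_{\{S\in2K\}}\prod_j(1+w_j|X_j|)\Big]\ \leq\ \Pr[S\in2K]^{1/2}\big(C^m\gamma_I(K)\big)^{1/2}.$$
Squaring completes the proof. $\blacksquare$

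\emph{Remarks.} Lemma 6 comes from coupling all the tilts of $X$ monotonically. For each target $y\in L$, a random convex program then selects a tilt at which the centered sum nearly hits $y$, with at most $m$ coordinates caught between two integers. Discrepancy rounds these to give a point of $\Omega$. A change of variables bounds the expected volume of targets served by any one point, so $\Omega$ must be large.

Sampling by optimizing a randomly perturbed objective is the idea of~\cite{PY}. Solving for a parameter while the randomness is held fixed is familiar from fiducial inference~\cite{HILL}, and the expectation is computed as in the Kac--Rice formula~\cite{AW}.

\subsection{Proofs of preceding lemmas}~

\emph{Proof of Lemma 6.} Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$. If $k$ and $k+1$ lie in the support of $X_j$, then $\sum_{i>k}p_{j,\lambda}(i)$ increases strictly from $0$ to $1$ as $\lambda$ runs over $\R$. Let the \emph{threshold} $T_{j,k}$ be the value of $\lambda$ at which it equals $U_j$. Put $T_{j,k}=-\infty$ for smaller $k$ and $T_{j,k}=+\infty$ for larger $k$. The finite thresholds increase strictly with $k$, the variable $T_{j,k}$ has density $\lambda\mapsto\rho_{j,\lambda}(k)$, and
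\begin{equation}\label{thr}
\Pr[T_{j,k-1}<\lambda<T_{j,k}]=p_{j,\lambda}(k).
\end{equation}
Almost surely, for every $\theta$, the columns $a_j$ for which $\lambda_j$ is a threshold are linearly independent. Otherwise independent continuous random variables would satisfy one of finitely many fixed nontrivial linear relations.

Let $f_j$ be a convex piecewise linear function with slope $k-\mu_j$ on $(T_{j,k-1},T_{j,k})$. It is bounded below, since its first slope is nonpositive and its last is nonnegative. Let
$$f_0(\theta):=\max_{u\in2L}\big(\ip{\theta}{u}-|u|^2/2\big).$$
This convex function has gradient $\pi(\theta)$, where $\pi$ is the nearest point projection onto $2L$. As $2L\subseteq\sqrt{2m}\,\mathbb B$,
\begin{equation}\label{reg}
\ip{\theta}{\pi(\theta)}\geq f_0(\theta)\geq2h_L(\theta)-m.
\end{equation}

Fix $y\in L$. By \eqref{reg}, the convex function $f_0(\theta)+\sum_jf_j(\lambda_j)-\ip{\theta}{y}$ tends to infinity with $|\theta|$. Let $\theta$ be a minimizer, and let $J$ be the set of $j$ for which $\lambda_j$ equals a threshold $T_{j,k_j}$. The optimality condition reads
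\begin{equation}\label{opt}
y=\pi(\theta)+A(v-\mu).
\end{equation}
Here $v_j\in[k_j,k_j+1]$ for $j\in J$, while for $j\notin J$, $v_j$ is the integer with $T_{j,v_j-1}<\lambda_j<T_{j,v_j}$.

Round $v$ to $x$ by Lemma 2, using this $\theta$. Then $A(x-\mu)\in3L+K\subseteq2K$, so $x\in\Omega$. Moreover, by \eqref{reg},
$$\ip{\theta}{A(x-\mu)}\leq\ip{\theta}{y-\pi(\theta)}\leq m-h_L(\theta),$$
so $\theta\in\Gamma_x$.

Each $y\in L$ thus gives a triple $(x,J,k)$ with $x\in\Omega$, with $A_J$ of full column rank, and with $k_j\in\{x_j-1,x_j\}$ for $j\in J$. For such a triple, let $\Theta$ be the set of $\theta\in\Gamma_x$ satisfying
$$\lambda_j=T_{j,k_j}\quad(j\in J),\qquad T_{j,x_j-1}<\lambda_j<T_{j,x_j}\quad(j\notin J).$$
It lies in an affine subspace of dimension $m-|J|$. The points $y$ giving this triple lie in the image of $\Theta\times\prod_{j\in J}[k_j,k_j+1]$ under the map \eqref{opt}. Since $\pi$ is $1$-Lipschitz, this map has Jacobian at most $d_J:=\det(A_J^TA_J)^{1/2}$ in absolute value. By the area formula, almost surely
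$$\vol(L)\leq\sum_{(x,J,k)}d_J\,\vol_{m-|J|}(\Theta),$$
where $d_\emptyset=1$ and $\vol_0$ is counting measure.

Take expectations, conditioning first on the values $t_j=T_{j,k_j}$ for $j\in J$. By independence and \eqref{thr},
\begin{align*}
\E\vol_{m-|J|}(\Theta)
&=\int_{\R^J}\prod_{j\in J}\rho_{j,t_j}(k_j)\int_{\Gamma_x\cap\{A_J^T\theta=t\}}\ \prod_{j\notin J}p_{j,\lambda_j}(x_j)\,d\theta\,dt\\
&=d_J\int_{\Gamma_x}\prod_{j\in J}\rho_{j,\lambda_j}(k_j)\prod_{j\notin J}p_{j,\lambda_j}(x_j)\,d\theta.
\end{align*}
Sum over $k$, and use Hadamard's inequality $d_J^2\leq\prod_{j\in J}|a_j|^2$. $\square$

\emph{Proof of Lemma 7.} The case $\beta=0$ is trivial. Replacing $X$ by $-X$ if necessary, assume that $\lambda\geq0$. Put
$$q:=\frac\beta{1+\beta},\quad\alpha:=\tfrac12\E|X-\mu|,\quad u:=\alpha\lambda,\quad\omega:=e^{-\psi(\lambda)},\quad D:=\sum_i|i|\,p_\lambda(i).$$
Lemma 4 and the inequality $\sigma^4\leq\E|X-\mu|\cdot\E|X-\mu|^3$ give $|\mu|\leq\beta$ and $c\beta\leq\alpha\leq\beta$.

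\emph{Step 1: a bound on $\omega$.} Let $f(i):=\frac12\big(\sgn(i-\mu)-\E\sgn(X-\mu)\big)$. Then $|f|\leq1$, $\E f(X)=0$ and $\E f(X)^2\leq\Pr[X\neq0]=q$. For $0\leq s\leq1$, the function $(1+sf)p$ is a probability distribution with mean $\mu+s\alpha$. Jensen's inequality for this distribution gives
$$\psi(\lambda)\geq su-\E[(1+sf)\ln(1+sf)]\geq su-s^2q.$$
In other words,
\begin{equation}\label{omega}
\omega\leq e^{s^2q-su}\qquad(0\leq s\leq1).
\end{equation}

\emph{Step 2: two bounds on $D$.} Comparison with the distribution proportional to $e^{-|i|/(1+\beta)}$ shows that $X$ has entropy at most $1+\ln(3(1+\beta))$. So the nonnegative function $\ln(p(0)/p)$ has mean at most $1+\ln3$ under $p$, and at most $5$ under $(1+f)p$.

Apply Jensen's inequality, under $(1+f)p$, to the concave piecewise linear interpolation of $\ln p_\lambda$. It shows that some $k_1\in\{\lfloor\mu+\alpha\rfloor,\lceil\mu+\alpha\rceil\}$ satisfies
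$$p_\lambda(k_1)\geq\frac{\omega\,e^{u-5}}{1+\beta}.$$
Part (1) of Lemma 4 does not require $0$ to be a mode. Applied to a translate of $p_\lambda$, it gives $D\leq|k_1|+1/p_\lambda(k_1)$. Since $|k_1|\leq1+2\beta$ and $\omega\leq e^{1-u}$, we obtain
\begin{equation}\label{D1}
\omega\,(1+\beta+D)\leq C(1+\beta)e^{-u}.
\end{equation}
Applied to $p_\lambda$ itself, it gives $D\leq1/p_\lambda(0)-1$, that is,
\begin{equation}\label{D2}
\omega D\leq(1+\beta)e^{\lambda\mu}-\omega.
\end{equation}

\emph{Step 3: a bound on $\bar\rho$.} We have $\bar\rho_\lambda(k)\leq2V$, where
$$V:=\sum_{i\leq k}\sum_{t\geq0}(k-i+t)\,p_\lambda(i)\,p_\lambda(k+t).$$
Suppose that $k\geq0$. By \eqref{lc}, the terms with $0\leq i\leq k$ contribute at most
$$p_\lambda(k)\sum_{i=0}^k\Big(k\sum_{i'\geq i}p_\lambda(i')+D\Big)\leq p_\lambda(k)\big(k(1+D)+(k+1)D\big).$$
For $i\leq0$ we have $p_\lambda(i)\leq(1+\beta)p(i)p_\lambda(0)$, because $\lambda\geq0$. Also $p_\lambda(0)p_\lambda(k+t)\leq p_\lambda(k)p_\lambda(t)$. Hence the terms with $i<0$ contribute at most
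$$p_\lambda(k)(1+\beta)(|k|+\beta+D).$$
If instead $k<0$, then \eqref{lc} gives $p_\lambda(i)\leq p_\lambda(k)p_\lambda(i-k)/p_\lambda(0)\leq(1+\beta)p(i-k)p_\lambda(k)$ for $i\leq k$. So the last display bounds all of $V$. In both cases,
$$\bar\rho_\lambda(k)\leq4p_\lambda(k)\big(|k|(1+\beta+D)+(1+\beta)(\beta+D)\big).$$

\emph{Step 4: conclusion.} Put $d:=\omega(\beta+D)/(1+\beta)$. By Step 3 and \eqref{D1}, the left side of the lemma is at most
$$p(k)\,e^{\lambda(k-\mu)}\Big(\omega+4\eps d+\frac{C_0\eps|k|}{1+\beta}\,e^{-u}\Big)$$
for an absolute constant $C_0\geq1$. It therefore suffices to show that, for small enough $\eps_0$,
\begin{equation}\label{last}
\omega+4\eps d\leq\exp(40\eps q-\sqrt\eps\,u).
\end{equation}
If $u\geq1$, then \eqref{omega} with $s=\frac12$ gives $\omega\leq e^{-u/4}$, and \eqref{D1} gives $d\leq Ce^{-u}$. The left side of \eqref{last} is then at most $(1+C\eps)e^{-u/4}\leq e^{-u/8}$, which is enough.

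If $u\leq1$, then $e^{\lambda\mu}\leq1+Cu$, so \eqref{D2} gives $d\leq2q+Cu+1-\omega$. From \eqref{omega} with $s=4\sqrt\eps$ we get $\omega-1\leq32\eps q-2\sqrt\eps\,u$. Therefore
\begin{align*}
\omega+4\eps d&\leq1+(1-4\eps)(\omega-1)+8\eps q+C\eps u\\
&\leq1+40\eps q-\big(2(1-4\eps)\sqrt\eps-C\eps\big)u,
\end{align*}
and \eqref{last} again follows. $\square$

\emph{Proof of Lemma 8.} Since $\vol(K\cap r\mathbb B)\leq\max\{1,r/\sqrt{2m}\}^m\vol(3L)$,
$$\int_Ke^{-|y|^2/2}dy=\int_0^\infty\vol(K\cap r\mathbb B)\,re^{-r^2/2}dr\leq\Big(1+\frac{\Gamma(m/2+1)}{m^{m/2}}\Big)\vol(3L)\leq2\vol(3L).$$
This is the first claim.

For the second, list as $v_1,v_2,\ldots$ the vectors $a_j$ $(j\in J_0)$ and $\sigma_ja_j$ $(1\leq j\leq n)$. They satisfy $\sum_iv_iv_i^T=I$, and $Z_0+W$ contains the zonotope $\sum_i|v_i|\,[0,v_i]$. The volume formula for zonotopes, Hadamard's inequality and the Cauchy--Binet formula give
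$$\vol(Z_0+W)\geq\sum_{|J|=m}|\det(v_i)_{i\in J}|\prod_{i\in J}|v_i|\geq\sum_{|J|=m}\big(\det(v_i)_{i\in J}\big)^2=1.$$
Since $Q_0\preceq I$ and $|J_0|\leq2m$, we have $Z_0-Z_0\subseteq\sqrt{2m}\,\mathbb B$. By Lemma 3, $Z_0$ is then covered by $4^m$ translates of $3L$. So the body $T:=3L+W$ has volume at least $4^{-m}$.

The Blaschke--Santal\'o inequality $\vol(T)\vol(T^\circ)\leq\vol(\mathbb B)^2$ (see~\cite{Sc}) now gives
$$\int e^{-h_T}=m!\,\vol(T^\circ)\leq\frac{(2\pi)^m}{\vol(T)}\leq(8\pi)^m.$$
Finally, $h_L+th_W\geq\frac t3h_T$. $\square$

\section{Proofs of Theorems 2 and 3 and Corollary 1}

\begin{Lem}
If $\Pi=\prod_i[-r_i,r_i]$ with all $r_i>0$, and $R=\operatorname{diag}(r_i)$, then for every $M\succeq0$,
$$\gamma_M(\Pi)\approx\det(I+R^{-1}MR^{-1})^{-1/2}.$$
\end{Lem}
\emph{Proof.} Rescale so that $R=I$. The right side is $\int e^{-|y|^2/2}\,d\gamma_M(y)$, which is at least $e^{-m/2}\gamma_M(\Pi)$. Tile $\R^m$ by translates of $\Pi$. By \eqref{gauss}, the integral is at most $\big(1+2\sum_{k\geq1}e^{-(2k-1)^2/2}\big)^m\gamma_M(\Pi)$. $\square$

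\emph{Proof of Theorem 2.} Multiplying $A$ and $b$ by $A_B^{-1}$ changes neither side of \eqref{formula}, so assume that $A_B=I$. Each $z_i$ with $i\in B$ is at least $1$. Indeed, if row $i$ of $A_N$ is nonzero, then balancing a single column gives $z_i\geq2$. Otherwise $z_i=b_i$ is a positive integer.

Put $S:=A_N(X_N-z_N)$, and let $\Sigma_N$ be its covariance. The event $AX=b$ says that $X_B=z_B-S$, and the vector $z_B-S=b-A_NX_N$ is integral. With $q_i:=z_i/(1+z_i)$, it follows that
$$\Pr[AX=b]\,\prod_{i\in B}(1+z_i)=\E\prod_{i\in B}q_i^{\,z_i-S_i}\,\mathbf 1_{\{S_i\leq z_i\}}.$$
Let $\Pi:=\prod_{i\in B}[-z_i,z_i]$, and note that $e^{-2}\leq q_i^{2z_i}\leq\frac14$. The expectation is at least $e^{-2m}\Pr[S\in\Pi]$. Tiling the orthant $\{S\leq z_B\}$ by translates of $\Pi$ shows that it is at most $(4/3)^m\sup_y\Pr[S\in y+\Pi]$.

By hypothesis $\frac12\Pi$ balances $A_N$. Theorem 1 and Lemma 9, with $R:=\operatorname{diag}(z_i)_{i\in B}\succeq I$, give
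$$\Pr[AX=b]\approx\frac{\det(I+R^{-1}\Sigma_NR^{-1})^{-1/2}}{\det(I+R)}\approx\det(R^2+\Sigma_N)^{-1/2}\approx\det(R+R^2+\Sigma_N)^{-1/2}.$$
The last matrix is the one in \eqref{formula}. Now apply \eqref{BH}. $\blacksquare$

\emph{Proof of Corollary 1.} For a cell $u$, write $F(u):=\{s:u_s\neq1\}$. To a border cell $u$ attach the equation fixing the entry of the $F(u)$-margin to which $u$ contributes. Any other border cell $u'$ in this equation has $F(u')\supsetneq F(u)$. On the border columns, these equations therefore form a triangular matrix with unit diagonal.

For any cell $u$ and any $T\subseteq F(u)$, let $u^T$ agree with $u$ on $T$ and equal $1$ elsewhere. Put
$$\delta_T:=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,a_{u^{T'}}.$$
If $T\notin\Delta$, then every $F\in\Delta$ misses some element of $T$, so the terms cancel in pairs in the $F$-margin. Thus $\delta_T=0$. M\"obius inversion gives
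$$a_u=\sum_{T\subseteq F(u),\ T\in\Delta}\delta_T,$$
a signed sum of at most $3^\nu$ border columns. Consequently the border columns form a basis, the equations chosen above imply the others, and condition (1) of Theorem 2 holds. Condition (2) follows from the first inequality in \eqref{check}. For three-way tables with line sums, the relation $\delta_{\{1,2,3\}}=0$ writes each nonborder column as a signed sum of $7$ border columns, so $z_u\geq28$ is enough. $\blacksquare$

\emph{Proof of Theorem 3.} The feasible set is compact and has a positive point. Since $\partial g/\partial z_j$ is infinite at $z_j=0$, the maximizer $z$ is positive. Hence $\nabla g(z)$ is orthogonal to $\ker A$, which defines $\theta$. Optimality also shows that $Az$ maximizes $\ip{\theta}{\cdot}$ on $b+2K$. Writing $h:=h_K(\theta)$, we thus have $\ip{\theta}{Az-b}=2h$.

Let $X$ have independent geometric coordinates with means $z_j$. For $x\in\Z^n_{\geq0}$,
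$$\Pr[X=x]=\exp\big(-g(z)-\ip{\theta}{Ax-Az}\big).$$
This is at least $e^{h-g(z)}$ when $Ax\in b+K$, and at most $e^{h-g(z)}$ when $Ax\in Az+K$. Since $Az+K\subseteq b+3K$,
$$\mathcal N(b+K)\leq e^{g(z)-h}\,\Pr[AX\in b+K],\qquad \mathcal N(b+3K)\geq e^{g(z)-h}\,\Pr[AX\in Az+K].$$
The two halves of Theorem 1 finish the proof. $\blacksquare$

\end{document}
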